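# Simple Classifiers and Efficient Equilibria for Adversarial Classification with Independent Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attack detectors are often linear classifiers, and game-theoretic analyses have concluded that this is the wrong shape against a strategic attacker. Those analyses deliver the right classifier only when the attacker's possible objectives can be listed. In the model that founded adversarial classification there are exponentially many: features are independent, and each attacker pays, feature by feature, to edit an instance that only he knows.

We analyze this game with no restriction on the defender's classifier. For arbitrary finite features and additive rewards, we show that a disjunction of $O(\epsilon^{-2})$ naive Bayes classifiers, each trained by a convex program, is nearly uniformly optimal. It matches the loss that any other classifier imposes on each attacker type, with average shortfall $O(\epsilon)$, and its false-alarm rate is larger by a factor that depends only on $\epsilon$. For binary features and a fixed relative cost of false alarms, we also compute an $\epsilon$-Nash equilibrium in time polynomial in the number of features.

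## I. Introduction

A spam filter faces senders who rewrite their messages in order to pass it. Dalvi et al. [1] introduced adversarial classification as a game describing this situation. The attacker draws an instance and may edit it at an additive cost, and the defender classifies the result. They worked with the naive Bayes model, in which features are independent within each class. Both strategy spaces are doubly exponential in the number $n$ of features, so they computed one round of best responses. They left open what equilibria look like and when they can be computed efficiently.

Dritsoula, Loiseau and Musacchio [2] solved the game with unrestricted classifiers for a single attacker with a known reward. The defender applies a random threshold to that reward, and the attacker mimics normal behavior on the most rewarding vectors. They concluded that classifiers of a fixed shape are generally suboptimal. Roussillon and Loiseau [3] extended the solution to uncertain attackers, using one parameter per attacker type. In the game of [1], however, the type is the unedited instance, so there are at least $2^n$ types.

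This paper treats such populations. It has three messages.

1. **Naive Bayes classifiers are nearly unbeatable if they are trained against the right attack.** Up to a constant factor in false alarms, a disjunction of $O(\epsilon^{-2})$ of them competes with every classifier, type by type (Theorem 1). The constant is independent of the dimension, the distributions, the rewards and the false-alarm rate.
2. **Against an attacker with a budget, one classifier suffices.** It competes with every classifier at exactly the same false-alarm rate, with a slack in the budget that is of lower order when single edits are cheap (Proposition 1).
3. **Equilibria can be approximated efficiently.** For binary features and a fixed relative cost of false alarms, the game of [1] has a polynomial-time approximation scheme (Theorem 2). The resulting classifier reads a number of linear statistics that is independent of $n$.

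### A. Related Work

*a) Adversarial classification.* The closest works are [1]–[3]. We take from [2] the reduction to a zero-sum game, and the view of the attacker as mimicking normal behavior up to a bounded likelihood ratio. Brückner et al. [4] restrict the classifier in advance. Hardt et al. [5] obtain near-optimal classifiers when manipulation costs are determined by scalar scores, which excludes the weighted Hamming costs of [1]. Penn and Patty [6] characterize optimal rules for a scalar signal.

*b) Robust testing.* Bhagoji et al. [7] and Pydi and Jog [8] express the optimal robust error through optimal transport and solve Gaussian and univariate cases. Asymptotic results for identically distributed observations appear in [9], [10]. Testing against a least favorable distribution goes back to Huber [11], and finding that distribution by convex optimization is developed in [12]. Clipped likelihood ratios also give near-optimal private tests [13]. Proposition 1 follows this line of ideas. Theorem 1 must also handle costs that do not concentrate, since one edit may use most of what the attacker is willing to pay. Its form is modeled on comparisons of simple and optimal auctions [14].

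*c) Computation.* When no edit is affordable, the value of the game includes as a special case the total variation distance between two product distributions. That distance is #P-hard to compute exactly [15] and can be approximated efficiently [16]. We know of no earlier approximation scheme that allows edits. Our proofs use the separation of large and small items [17], the shifting technique [18], a lattice argument in the style of [19], and a case of Efron's monotonicity theorem [20].

Section II defines the game. Section III proves Theorem 1, Section IV proves Theorem 2, and Section V concludes. One technical proof is in the Appendix.

**Notational conventions.** We write $x_+=\max(x,0)$ and $\mathrm{clip}(x)=\min(x_+,1)$. Inequalities between vectors or measures are pointwise. The mass of a measure $\gamma$ is $|\gamma|$, and distances between distributions are in total variation. Constants in $O(\cdot)$ are absolute.

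## II. The Classification Game

An agent submits a vector $v=(v_1,\dots,v_n)$, where each feature takes finitely many values. With probability $1-p$ he is a non-attacker, and $v$ has law $P=\bigotimes_j P_j$. With probability $p$ he is an attacker with a private type $\theta\sim\mu=\bigotimes_j\mu_j$. The distributions $P_j$ and $\mu_j$ have full support on finite sets.

The attacker chooses $v$, earns $\sum_j R_j(\theta_j,v_j)$, and pays $c_{\rm d}>0$ if detected. The defender gains $g_{\rm d}>0$ for a detection and pays $c_{\rm fa}>0$ for a false alarm. She may also suffer any damage that depends only on $(\theta,v)$. She may randomize over all classifiers, so her strategy is an arbitrary detection probability $\pi(v)\in[0,1]$. Its false-alarm rate is $\mathrm{FA}(\pi)=\mathbb E_P\pi$.

We measure the reward that the attacker gives up in units of $c_{\rm d}$:

$$W_j(\theta_j,v_j)=\frac{\max_u R_j(\theta_j,u)-R_j(\theta_j,v_j)}{c_{\rm d}},\qquad W=\sum_jW_j .$$

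We call $W$ the *cost*. Let $\kappa=(1-p)c_{\rm fa}/(p\,g_{\rm d})$. Rescaling a payoff, or adding a term that its owner does not control, preserves best responses. As in [2], the game therefore has the same equilibria as a zero-sum game.

**Definition 1 (Classification game).** The attacker chooses a kernel $\alpha(v\mid\theta)$ to minimize, and the defender chooses $\pi$ to maximize,

$$U(\alpha,\pi)=\mathbb E\,[W(\theta,v)+\pi(v)]-\kappa\,\mathrm{FA}(\pi).$$

A pair $(\alpha,\pi)$ is an *$\epsilon$-Nash equilibrium* if $\max_{\pi'}U(\alpha,\pi')-\min_{\alpha'}U(\alpha',\pi)\le\epsilon$.

At such a pair, deviating gains the defender at most $\epsilon p g_{\rm d}$. It gains the attacker at most $\epsilon c_{\rm d}$ on average over types.

The *loss* that $\pi$ imposes on type $\theta$, and the value of the game, are

$$\ell_\pi(\theta)=\min_v\,[W(\theta,v)+\pi(v)],\qquad G(\kappa)=\max_\pi\,[\mathbb E_\mu\ell_\pi-\kappa\,\mathrm{FA}(\pi)].$$

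Both lie in $[0,1]$, because every type has a vector of cost zero.

### A. Model discussion and limitations

With a single type, this is the game of [2] with an additive reward and independent normal features. When $\theta$ is the unedited instance, it is the naive Bayes game of [1] without measurement costs.

The main assumptions are independence, additivity and known parameters. Some restriction on dependence is necessary: even without edits, two classes may differ only in the parity of their features. Corollary 3 allows dependence through a bounded number of latent classes.

## III. Justification of Naive Bayes Strategies

**Definition 2 (Naive Bayes score).** A *naive Bayes score* is a function $\psi(v)=\sum_j\psi_j(v_j)$ with $\psi_j=\ln(\nu_j/P_j)$ for some distributions $\nu_j$. The value $-\infty$ is allowed. A *naive Bayes classifier* applies a threshold to such a score.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there are $L=O(\epsilon^{-2})$ and $C=C(\epsilon)$ with the following property. Every classification game has naive Bayes scores $\psi^1,\dots,\psi^L$ such that, for every $\tau\in\mathbb R$, the classifier*

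$$\pi_\tau(v)=\mathbb 1\{\max_l\psi^l(v)>\tau\}$$

*has $\mathrm{FA}(\pi_\tau)\le Le^{-\tau}$ and satisfies, for every strategy $\pi$,*

$$\mathbb E_\mu(\ell_\pi-\ell_{\pi_\tau})_+\le\epsilon+Ce^{\tau}\,\mathrm{FA}(\pi).\tag{1}$$

Given a competitor $\pi\ne0$, take $e^{-\tau}=C\,\mathrm{FA}(\pi)/\epsilon$. The left side of (1) is then at most $2\epsilon$, and $\mathrm{FA}(\pi_\tau)\le(LC/\epsilon)\,\mathrm{FA}(\pi)$. Because of the positive part, doing better on some types cannot offset doing worse on others.

The idea is to train each score against a product attack that is as close to $P$ as a given budget permits. We show that an attacker who can pass all the scores at a certain cost can, for almost the same cost, produce vectors with a bounded likelihood ratio to $P$. No classifier catches these without raising false alarms.

### A. Training the scores

Fix $\eta,b>0$ and an integer $k$, with $k=0$ or $k\ge4$. A *local rule* for feature $j$ maps $\theta_j$ to a random pair $(h_j,v_j)$, where $h_j\in\{0,\dots,k\}$ is the *mode*. Mode $0$ requires $W_j(\theta_j,v_j)\le\eta$, and mode $h\ge1$ requires $W_j(\theta_j,v_j)\le h\eta$. Let $\rho_{jh}(\theta_j)$ be the probability of mode $h$, and let $\nu_j$ be the law of $v_j$ when $\theta_j\sim\mu_j$.

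The convex program $\Pi(\eta,b,k)$ over local rules is

$$\begin{aligned}\text{minimize}\quad&\textstyle\sum_j\mathrm{KL}(\nu_j\,\|\,P_j)\\
\text{subject to}\quad&\textstyle\sum_j\mathbb E[W_j\,\mathbb 1\{h_j=0\}]\le b,\\
&\textstyle\sum_j\mathbb E\,\rho_{jh}\le 1/k\quad\text{and}\quad\rho_{jh}(\theta_j)\le k^{-3}\qquad(1\le h\le k).\end{aligned}$$

For fixed $k$, its size is linear in the size of the tables $R_j$. Fix an optimum. It defines $\nu=\bigotimes_j\nu_j$ and the score $\psi=\ln(\nu/P)$. The positive modes are used rarely. Their purpose is to make the score anticipate the best expensive edits.

**Lemma 1.** *There are prices $\beta_0,\dots,\beta_k\ge0$ such that, with*

$$\phi_j(\theta_j)=\min_{v_j:\,W_j\le\eta}[\psi_j+\beta_0W_j],\qquad g_{jh}(\theta_j)=\phi_j(\theta_j)-\min_{v_j:\,W_j\le h\eta}\psi_j,$$

*the following hold.*

1. *In each mode, the rule uses only values that attain the corresponding minimum.*
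2. *For $h\ge1$, we have $\rho_{jh}=k^{-3}$ if $g_{jh}>\beta_h$, and $\rho_{jh}=0$ if $g_{jh}<\beta_h$.*
3. *If $\beta_0>0$, the first constraint is tight. If $h\ge1$ and $\beta_h>0$, then $\sum_j\mathbb E\rho_{jh}=1/k$.*

*Proof.* A small perturbation of a zero-cost rule in mode $0$ is feasible and uses every permitted pair. Since $x\ln x$ has slope $-\infty$ at $0$, the optimal $\nu_j$ is positive on every permitted value. The objective is therefore differentiable at the optimum, and the optimum also minimizes its linearization, which is $\sum_j\mathbb E\psi_j(v_j)$ up to a constant.

Linear programming duality supplies multipliers $\beta_h$ for the constraints that sum over $j$, and item 3 is complementary slackness. The Lagrangian separates over pairs $(j,\theta_j)$. Minimizing within each mode gives item 1. What remains is to minimize $\phi_j+\sum_{h\ge1}\rho_{jh}(\beta_h-g_{jh})$ over $0\le\rho_{jh}\le k^{-3}$, which gives item 2. ∎

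Two cases with $k=0$ are instructive. With a single type, $\psi_j=-\beta_0W_j+\text{const}$ on the permitted values, which recovers the threshold on the reward from [2]. With binary instances, item 1 clips the usual log-odds weight of each editable feature at $\beta_0$ times its editing cost.

The case $k=0$ already handles an attacker with a hard budget $b$. Define the detection rate against him by

$$\mathrm{Det}_b(\pi)=\mathbb E_\mu\min_{v:\,W(\theta,v)\le b}\pi(v).$$

**Proposition 1.** *Let $b,w>0$ and $\epsilon\in(0,1)$, and suppose that no $W_j$ takes a value in $(w,b]$. Put $b^+=(\sqrt b+2\sqrt{w\ln(2/\epsilon)})^2$. There is a naive Bayes score such that, for every $\pi$, some randomized threshold $\hat\pi$ on it satisfies*

$$\mathrm{FA}(\hat\pi)=\mathrm{FA}(\pi),\qquad\mathrm{Det}_b(\hat\pi)\ge\mathrm{Det}_{b^+}(\pi)-\epsilon .$$

The choice $w=b$ is always allowed, and $b^+/b\to1$ as $w/b\to0$.

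*Proof.* Use $\Pi(w,\bar b,0)$ with $\bar b=(\sqrt b+\sqrt{w\ln(2/\epsilon)})^2$. Draw $(\theta,v)$ from its rules, independently across features. Then $D=W(\theta,v)$ is a sum of independent terms in $[0,w]$. Its mean is at most $\bar b$, with equality if $\beta_0>0$. The Chernoff exponent at a level $d$ is

$$\frac{d\ln(d/\bar b)-d+\bar b}{w}\ge\frac{(\sqrt d-\sqrt{\bar b})^2}{w}.$$

Hence $\Pr(D>b^+)\le\epsilon/2$, and $\Pr(D<b)\le\epsilon/2$ if $\beta_0>0$.

By Lemma 1, every $v'$ of cost at most $b$ has $\psi(v')\ge\psi(v)+\beta_0(D-b)$. So with probability at least $1-\epsilon/2$, no such $v'$ scores below $v$. Let $\hat\pi$ be the Neyman–Pearson test of $P$ against $\nu$ of size $\mathrm{FA}(\pi)$. It is nondecreasing in $\psi$, and so

$$\mathrm{Det}_b(\hat\pi)\ge\mathbb E_\nu\hat\pi-\epsilon/2\ge\mathbb E_\nu\pi-\epsilon/2\ge\mathrm{Det}_{b^+}(\pi)-\epsilon.\qquad∎$$

When all affordable edits are cheap, this gives a version of Theorem 1 for the average loss, with a small constant.

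**Corollary 1.** *Let $1/\delta\ge2$ be an integer, and suppose that each value of each $W_j$ is either at most $\delta^2/(25\ln(2/\delta))$ or greater than $1$. For every $\pi$, some mixture $\hat\pi$ of disjunctions of $1/\delta$ naive Bayes classifiers has $\mathrm{FA}(\hat\pi)\le\mathrm{FA}(\pi)/\delta^2$ and $\mathbb E\ell_{\hat\pi}\ge\mathbb E\ell_\pi-4\delta$.*

*Proof.* For each $b\in\{\delta,2\delta,\dots,1\}$, apply Proposition 1 with $\epsilon=\delta$ to the classifier $\mathbb 1\{\pi\ge\delta\}$. Here $b^+\le b+\delta$. The resulting $\hat\pi_b$ therefore has false-alarm rate at most $\mathrm{FA}(\pi)/\delta$, and

$$\mathrm{Det}_b(\hat\pi_b)\ge\mu(\ell_\pi\ge b+2\delta)-\delta .$$

Draw all the thresholds and take the disjunction. For each draw, the loss of a type is at least $\delta$ times the number of budgets $b$ at which he cannot pass the $b$-th classifier. The loss is concave in the strategy, so

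$$\mathbb E\ell_{\hat\pi}\ge\delta\sum_b\mathrm{Det}_b(\hat\pi_b)\ge\mathbb E\ell_\pi-4\delta.\qquad∎$$

### B. From evasion to mimicry

We now allow arbitrary costs. Let $1/\delta\ge3$ be an integer. The scores of Theorem 1 come from the $L=4/\delta^2$ programs $\Pi(\eta,b,k)$ with

$$\eta\in\{2^{-i}\delta^5/100:\ i=0,\dots,2/\delta-1\},\qquad b\in\{\delta,2\delta,\dots,2\},\qquad k=1/\eta .$$

Let $K$ be the largest $k$ used, and put $C=2e^3LK^{3K}$.

**Lemma 2.** *There is a set of* good *types, of probability at least $1-\delta$, such that the following holds for every $\tau$. Each good $\theta$ with $\ell_{\pi_\tau}(\theta)<1$ can be assigned a random vector $v$ with*

$$W(\theta,v)\le\ell_{\pi_\tau}(\theta)+5\delta,$$

*in such a way that the sub-probability law of $v$ generated by these types is at most $Ce^\tau P$.*

*Proof.* **Step 1: good types.** For each program, realize its rules as follows. Given $\theta$, draw for every $j$ a *default* value $u_j$ from the rule conditioned on mode $0$. Draw the modes independently of the defaults. Keep $u_j$ if $h_j=0$, and otherwise replace it by a draw from mode $h_j$.

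The default cost $D=\sum_jW_j(\theta_j,u_j)$ is a sum of independent terms in $[0,\eta]$. The expected number of positive modes is at most $1$. Hence $\mathbb ED\le b+\eta$, and $\mathbb ED\ge b$ if $\beta_0>0$. Since $\mathrm{Var}\,D\le3\eta$, the event $\mathcal B=\{|D-\mathbb ED|\le\delta/2\}$ fails with probability at most $12\eta/\delta^2$. Also, for $h\ge1$, the sum $\sum_j\rho_{jh}(\theta_j)$ has variance at most $k^{-4}$.

Call $\theta$ good if, in every program, $\Pr(\mathcal B\mid\theta)\ge1/2$ and each of these $k$ sums is within $1/(2k)$ of its mean. By Markov's and Chebyshev's inequalities, one program excludes probability at most $24\eta/\delta^2+4\eta\le25\eta/\delta^2$. All programs together exclude at most $\delta$.

**Step 2: choosing a program.** Fix a good $\theta$ with $\ell=\ell_{\pi_\tau}(\theta)<1$. Some vector $v^*$ of cost $\ell$ has all its scores at most $\tau$. Write $W_j^*=W_j(\theta_j,v_j^*)$ and $J_\eta=\{j:W_j^*>\eta\}$. Summing over the $2/\delta$ dyadic scales gives

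$$\sum_\eta\eta\,|J_\eta|\le2\sum_jW_j^*\le2 .$$

Fix a scale with $\eta|J_\eta|\le\delta$ and put $J=J_\eta$, so that $|J|\le k$. Let $s^*=\sum_{j\notin J}W_j^*$, and fix a budget $b\in[s^*+2\delta,\,s^*+3\delta]$ from the grid. We work with this program from now on.

**Step 3: matching the expensive edits.** For $j\in J$ let $h(j)=\lceil W_j^*/\eta\rceil\le k$, and put

$$J_1=\{j\in J:g_{j,h(j)}>\beta_{h(j)}\}.$$

For $h\ge1$ with $\beta_h>0$, let $r_h$ be the number of $j\in J\setminus J_1$ with $h(j)=h$. If $\beta_h=0$, let $r_h=0$. Let $\mathcal E$ be the event that

- every $j\in J_1$ has mode $h(j)$, and
- for every $h\ge1$, exactly $r_h$ features outside $J_1$ have mode $h$.

We claim that $\Pr(\mathcal E\mid\theta)\ge e^{-3}k^{-3k}$. Goodness gives $\sum_j(1-\rho_{j0})\le3/2$, and each term is at most $k^{-2}$. So $\prod_j\rho_{j0}\ge e^{-3}$. By Lemma 1, each feature of $J_1$ has its prescribed mode with probability $k^{-3}$.

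Choose the other $r=\sum_hr_h$ features one at a time. When $\beta_h>0$, Lemma 1 and goodness show that the unused features have total $\rho_{jh}$ at least $1/(2k)-k^{-2}\ge k^{-2}$. Each configuration of modes is obtained at most $r!\le k^r$ times. Therefore

$$\Pr(\mathcal E\mid\theta)\ge e^{-3}\,k^{-3|J_1|}\,k^{-2r}\,k^{-r}\ge e^{-3}k^{-3k}.$$

Given $\theta$, the events $\mathcal B$ and $\mathcal E$ are independent. We assign to $\theta$ the output $v$ of the rules conditioned on $\mathcal B\cap\mathcal E$. This event has probability at least $L/C$.

**Step 4: cost and score.** Let $J'$ be the set of features in a positive mode, and let $s$ be the cost of the other features. Since $\eta|J'|\le\eta|J|\le\delta$, we have $D-\delta\le s\le D$. On $\mathcal B$, we have $D\le b+\delta$, and $D\ge b-\delta$ if $\beta_0>0$. Thus

$$s\le s^*+4\delta,\qquad\beta_0(s-s^*)\ge0 .$$

The features of $J'$ cost at most $\sum_{j\in J}h(j)\eta\le\sum_{j\in J}W_j^*+\delta$. Hence $W(\theta,v)\le\ell+5\delta$.

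A feature in mode $h\ge1$ has gain $g_{jh}\ge\beta_h$, whereas a feature $j\in J\setminus J_1$ has gain $g_{j,h(j)}\le\beta_{h(j)}$. By the definition of $\mathcal E$, it follows that $\sum_{J'}g_{j,h_j}\ge\sum_Jg_{j,h(j)}$. Lemma 1 now gives

$$\psi(v)+\beta_0s=\sum_j\phi_j-\sum_{j\in J'}g_{j,h_j}\le\sum_j\phi_j-\sum_{j\in J}g_{j,h(j)}\le\psi(v^*)+\beta_0s^*.$$

So $\psi(v)\le\psi(v^*)\le\tau$.

**Step 5: the law of $v$.** Conditioning multiplies probabilities by at most $C/L$. The types that use program $l$ therefore generate a law that is at most

$$(C/L)\,\nu^l\,\mathbb 1\{\psi^l\le\tau\}\le(C/L)\,e^\tau P .$$

Summing over the $L$ programs completes the proof. ∎

*Proof of Theorem 1.* Take $\delta=1/\lceil6/\epsilon\rceil$. Since $\mathbb E_Pe^{\psi^l}=1$, Markov's inequality gives $\mathrm{FA}(\pi_\tau)\le Le^{-\tau}$.

In (1), the types with $\ell_{\pi_\tau}=1$ contribute nothing, and the types that are not good contribute at most $\delta$. Every other type can play the vector of Lemma 2 against $\pi$, so

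$$\ell_\pi(\theta)\le\ell_{\pi_\tau}(\theta)+5\delta+\mathbb E[\pi(v)\mid\theta].$$

The last term integrates over these types to at most $Ce^\tau\mathrm{FA}(\pi)$. ∎

### C. Consequences

**Corollary 2.** *Let $C'=LC/\epsilon$ and $e^\tau=L\kappa/\epsilon$. Then $\pi_\tau$ guarantees the defender at least $G(C'\kappa)-2\epsilon$. It guarantees $G(\kappa)-3\epsilon$ for all $\ln\kappa$ outside a set of Lebesgue measure at most $(\ln C')/\epsilon$.*

*Proof.* Apply (1) to an optimal strategy for the weight $C'\kappa=Ce^\tau$, and use $\kappa\,\mathrm{FA}(\pi_\tau)\le\epsilon$. Since $G$ is nonincreasing with values in $[0,1]$, we have $\int[G(\kappa)-G(C'\kappa)]\,d\ln\kappa\le\ln C'$. Markov's inequality gives the second claim. ∎

**Corollary 3.** *Suppose that $P=\sum_{t=1}^rp_tP^t$ and that $\mu$ is a mixture of $\mu^1,\dots,\mu^r$, where all components are product distributions. Each attacker class may have its own additive reward. For every $\tau$, some conjunction of disjunctions of naive Bayes classifiers has false-alarm rate at most $r^2Le^{-\tau}$ and satisfies (1) with additive term $r\epsilon$.*

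*Proof.* Let $\pi^{it}$ be the classifier of Theorem 1 for $(\mu^i,P^t)$ at threshold $\tau+\ln p_t$, and put $\hat\pi=\min_t\max_i\pi^{it}$. Component $t$ contributes at most $rLe^{-\tau}$ to the false-alarm rate. In attacker class $i$,

$$(\ell_\pi-\ell_{\hat\pi})_+\le\sum_t(\ell_\pi-\ell_{\pi^{it}})_+ .$$

Sum (1) over $t$ and average over $i$. ∎

## IV. Nash Equilibrium Analysis

The constant in Theorem 1 leaves the equilibrium undetermined when $\kappa$ is moderate. We now remove it for binary features.

Let $\theta,v\in\{0,1\}^n$, and let leaving a feature unchanged be free. Put $m_j=\mu_j(1)$ and $q_j=P_j(1)$. After relabeling values, we may assume $m_j\ge q_j$. Switching feature $j$ off costs $w_j\ge0$, and switching it on has any nonnegative cost. The weight of the feature in the ordinary naive Bayes score is

$$a_j=\ln\frac{m_j}{1-m_j}-\ln\frac{q_j}{1-q_j}\ge0 .$$

**Theorem 2.** *For $n\ge2$ binary features, an $\epsilon$-Nash equilibrium can be computed in $n^{\mathrm{poly}((1+\kappa)/\epsilon)}$ arithmetic operations. Within the same bound, the defender's strategy can be evaluated at any vector and the attacker's strategy can be sampled for any type. The defender's strategy is a nondecreasing function of $\mathrm{poly}((1+\kappa)/\epsilon)$ linear statistics.*

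We group the features into a bounded number of blocks, keep one statistic per block, and solve a linear program on these statistics. The main step is to convert its solution into an attack that a defender who sees every feature still cannot detect better.

Call $\pi$ *admissible* if switching on feature $j$ always raises $\pi$ by an amount in $[0,w_j]$. The two players' guarantees are certified as follows.

**Lemma 3.** *(a) An admissible $\pi$ guarantees $\mathbb E_\mu\pi-\kappa\mathbb E_P\pi$.*

*(b) Let $\mu'$ and $P'$ be within distance $\Delta$ of $\mu$ and $P$. Let $\gamma$ be a measure on pairs $(\theta,v)$ whose marginals are at most $\mu'$ and $\kappa P'$. Suppose that type $\theta$ draws $v$ with probability $\gamma(\theta,v)/\mu'(\theta)$ and submits it if it costs at most $1$. In all other cases he submits $\theta$. This strategy holds $U$ to at most*

$$\int\min(W,1)\,d\gamma+1-|\gamma|+(2+\kappa)\Delta .$$

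*Proof.* (a) We have $\pi(v)\ge\pi(v\wedge\theta)\ge\pi(\theta)-W(\theta,v)$, so $\ell_\pi=\pi$.

(b) Under $\mu'$, the attacker's expected loss against any $\pi$ is at most $\int\min(W,1)\,d\gamma+\kappa\mathbb E_{P'}\pi+1-|\gamma|$. His loss lies in $[0,2]$, so returning to $\mu$ and $P$ adds at most $(2+\kappa)\Delta$. ∎

### A. Grouping the features

Let $1/\delta$ be a large integer and put $\eta=\delta^{15}$. We will perturb $\mu$ and $P$ by a total distance $O(\delta)$. By Lemma 3, this changes both guarantees by $O((1+\kappa)\delta)$.

First move every $m_j$ and $q_j$ into $[\delta/n,1-\delta/n]$. Then lower $m_j$ until $a_j$ is a multiple of $\delta/n$. Both players ignore features with $a_j=0$, which have the same law under $\mu$ and $P$. The other features fall into four kinds.

| Kind | Condition |
|---|---|
| cheap | $w_j\le\delta^2\min(a_j,1)$ |
| strong | not cheap, and $a_j>\eta$ |
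| weak | $a_j\le\eta$ and $\delta^2<w_j/a_j<\delta^{-2}$ |
| frozen | $a_j\le\eta$ and $w_j/a_j\ge\delta^{-2}$ |

Under either distribution, feature $j$ has variance at most $m_j(1-q_j)$. Moreover,

$$m_j-q_j=m_j(1-q_j)(1-e^{-a_j})\ge\tfrac12m_j(1-q_j)\min(a_j,1).\tag{2}$$

**Cheap features.** Let $\Phi(x)=\sum w_jx_j$ and $c_0=\sum w_j(m_j-q_j)$, with both sums over cheap features. By (2), under both distributions,

$$\mathrm{Var}\,\Phi\le2\delta^2c_0.\tag{3}$$

If $c_0\ge1$, then $\mathrm{clip}((\Phi-\mathbb E_P\Phi)/c_0)$ is admissible and guarantees $1-O((1+\kappa)\delta)$. Making no edits holds $U$ to at most $1$, so we already have an approximate equilibrium. Assume from now on that $c_0<1$.

**Strong features.** Let $V=\sum m_j(1-q_j)$ and $\Gamma=\sum(m_j-q_j)$, with both sums over strong features. Let $N$ count the strong features that are on. By (2), $\Gamma\ge\eta V/2$.

If $V\ge2(\delta\eta)^{-2}$, then $1/\Gamma\le\delta^2\eta<w_j$ and $\sqrt V/\Gamma\le2\delta$. So $\mathrm{clip}((N-\mathbb E_PN)/\Gamma)$ is admissible and guarantees $1-O((1+\kappa)\delta)$, and we are again done.

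Otherwise put $\zeta=\delta^3\eta^2$, so that $\zeta V\le2\delta$. We round the weights in two steps.

1. Let $I$ be the interval between the log-odds of $q_j$ and $m_j$, and let $t_0$ be its point closest to $0$. Intersect $I$ with $[t_0-\ln(1/\zeta),\,t_0+\ln(1/\zeta)]$. The logistic density lies between $e^{-|t|}/4$ and $e^{-|t|}$, and $|t|=|t_0|+|t-t_0|$ on $I$. If $I$ changes, then $m_j-q_j\ge e^{-|t_0|}/8$, and the two probabilities move by at most $2\zeta e^{-|t_0|}\le16\zeta(m_j-q_j)$ in total.
2. Lower $m_j$ until $a_j$ is a multiple of $\zeta$. This moves $m_j$ by at most $\zeta m_j(1-q_j)$.

The total perturbation is $O(\zeta V)=O(\delta)$.

Round $\min(w_j,1)$ down to a power $r$ of $1+\delta$. Features with the same pair $(a_j,r)$ form a *strong block*. Its *statistic* is the number of its features that are on, and its *rate* is $r$. There are $\mathrm{poly}(1/\delta)$ strong blocks.

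**Weak features.** Round $w_j/a_j$ down to a power $r$ of $1+\delta$. Features with the same $r$ form a *weak block*, with statistic $S=\sum a_jx_j$ and rate $r$. There are $O(\delta^{-2})$ weak blocks.

Let $\sigma^2=\mathrm{Var}_PS$. On the block, $\mu$ is the tilt of $P$ by $e^S$, and the variance of $S$ along this tilt is at most $e^\eta\sigma^2$. The divergence between the two laws is therefore at most $\sigma^2$. If $\sigma\le\delta^3$, set $m_j=q_j$ throughout the block and ignore it. By Pinsker's inequality, the total perturbation is $O(\delta)$.

**Frozen features.** These form one block, of rate $\infty$. Cut the real line into windows of length $\delta$. The statistic is the index of the window that contains $S_0=\sum a_jx_j$.

Call the first $\delta^2$ of each window its *margin*. The $1/\delta$ shifts of the windows by multiples of $\delta^2$ have disjoint margins. Choose a shift for which $S_0$ lies in a margin with probability at most $2\delta$ under both distributions.

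### B. The reduced game

Let $y(x)$ be the vector of block statistics, and let $\bar\mu$ and $\bar P$ be its laws under $\mu$ and $P$. These are product distributions on a product of $\mathrm{poly}(1/\delta)$ chains. Each chain has $O(n^2/\delta)$ attainable values, and the laws can be computed by convolution. In each coordinate, the likelihood ratio $\bar\mu/\bar P$ is nondecreasing.

For $y'\le y$, let $\bar W(y,y')=\sum_Br_B(y_B-y'_B)$, where $r_B$ is the rate of block $B$ and $\infty\cdot0=0$. Otherwise let $\bar W(y,y')=\infty$. Define

$$G_0=\min_{\bar\gamma}\ \int\bar W\,d\bar\gamma+(1-c_0)(1-|\bar\gamma|),\tag{4}$$

where $\bar\gamma$ ranges over measures whose marginals are at most $\bar\mu$ and $\kappa\bar P$.

**Lemma 4.** *The value $G_0$ is the maximum of $\mathbb E_{\bar\mu}f-\kappa\mathbb E_{\bar P}f$ over all $f$ satisfying*

$$0\le f\le1-c_0,\qquad f(y)-f(y')\le\bar W(y,y').\tag{5}$$

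*Some maximizer is nondecreasing.*

*Proof.* The dual of (4) maximizes $\mathbb E_{\bar\mu}u-\kappa\mathbb E_{\bar P}g$ subject to $u\le1-c_0$, $g\ge0$ and $u(y)\le g(y')+\bar W(y,y')$. Given a feasible pair $(u,g)$, put

$$f(y)=\min\Big\{1-c_0,\ \min_{y'}\,[g(y')+\bar W(y,y')]\Big\}.$$

Then $u\le f\le g$, and $f$ satisfies (5) by the triangle inequality. Conversely, (5) makes $(f,f)$ feasible. This proves the first claim.

The feasible set of (5) is closed under pointwise minimum and maximum, and the objective is linear. So there is a pointwise largest maximizer $f$. Since $\bar W$ is additive, it suffices to impose (5) on pairs that are adjacent in one coordinate.

Fix a coordinate. Let $f_t$ and $f_{t+1}$ be the slices of $f$ at two consecutive values, and let $d=(f_t-f_{t+1})_+$. Replacing $f_t$ by $f_t-d=\min(f_t,f_{t+1})$ preserves feasibility. So does replacing $f_{t+1}$ by $f_{t+1}+d=\max(f_t,f_{t+1})$.

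Slice $t$ enters the objective as a positive multiple of $\mathbb E_{\bar\mu}f_t-\kappa_t\mathbb E_{\bar P}f_t$, where $\kappa_t$ is nonincreasing in $t$. Optimality against the first replacement gives $\mathbb E_{\bar\mu}d\ge\kappa_t\mathbb E_{\bar P}d$. The second replacement therefore does not lower the objective. Since $f$ is the largest maximizer, $d=0$. ∎

### C. Form of the equilibrium strategies

The next lemma turns a decrease in a statistic into actual edits. It is proved in the Appendix.

**Lemma 5.** *For each strong or remaining weak block $B$, there is a random nondecreasing map $X_B$ from values of the statistic to $\{0,1\}^B$ with two properties.*

1. *If $y$ is drawn from $\bar\mu_B$, independently of $X_B$, then $X_B(y)$ has law $\mu_B$. The same holds with $\bar P_B$ and $P_B$. This is exact for strong blocks and holds within distance $O(\delta^3)$ for weak blocks.*
2. *For $y'\le y$, the statistics of $X_B(y)$ and $X_B(y')$ differ by $y-y'$ for strong blocks, and by at most $y-y'+\eta$ for weak blocks.*

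*Given the value of $X_B(y)$ for $y\sim\bar\mu_B$, the pair $(y,X_B)$ can be sampled in polynomial time, with total error $O(\delta)$ over all blocks.*

**Algorithm 1** (Computing an $\epsilon$-Nash equilibrium).

1. Take $\delta=\Theta(\epsilon/(1+\kappa))$ and group the features. Stop if one of the two cases of value close to $1$ in Section IV-A applies.
2. Solve (4) for $\bar\gamma$. Solve the program of Lemma 4, with monotonicity constraints added, for $f$.
3. Return the two strategies constructed in the proof below.

*Proof of Theorem 2.* **The defender.** Regard $f$ as a nondecreasing step function of the real variable $S_0$, filling each empty window with a neighboring slice. Let $\tilde f$ be its average over $[S_0-\delta^2,S_0]$.

The function $\tilde f$ is nondecreasing and obeys (5) in the other statistics. It is $\delta^{-2}$-Lipschitz in $S_0$ and agrees with $f$ outside the margins. Hence

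$$\pi(x)=\mathrm{clip}\big(\tilde f(x)+\Phi(x)-\mathbb E_P\Phi\big)$$

is admissible. Since $0\le\tilde f\le1-c_0$, we have

$$\pi\ge\tilde f+c_0-|\Phi-\mathbb E_\mu\Phi|,\qquad\pi\le\tilde f+|\Phi-\mathbb E_P\Phi| .$$

By (3) and Lemmas 3 and 4, $\pi$ guarantees at least $c_0+G_0-O((1+\kappa)\delta)$.

**The attacker.** Lift $\bar\gamma$ to a measure $\gamma$ on pairs $(\theta,v)$. Given $(y,y')$, proceed independently on each block and on each remaining feature.

- On a strong or weak block, set $\theta_B=X_B(y_B)$ and $v_B=X_B(y'_B)$.
- On the frozen block, where $y_B=y'_B$, draw $\theta_B=v_B$ from $\mu_B$ conditioned on that window.
- On a cheap or ignored feature, draw $\theta_j\sim\mu_j$. If it is on, switch it off with probability $1-q_j/m_j$.

The law of $\theta$ given $(y,y')$ depends only on $y$, and that of $v$ only on $y'$. Let $\mu'$ and $P'$ be the images of $\bar\mu$ and $\bar P$ under these two kernels. The marginals of $\gamma$ are then at most $\mu'$ and $\kappa P'$.

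Within a window, the conditional laws of the frozen block under $\mu$ and $P$ agree up to a factor $e^{\pm\delta}$. Together with Lemma 5, this puts $\mu'$ and $P'$ within distance $O(\delta)$ of $\mu$ and $P$.

Features are only ever switched off. Given $(y,y')$, the cheap features cost $c_0$ in expectation. With each $w_j$ truncated at $1$, the other features cost at most

$$(1+\delta)\bar W(y,y')+O(\delta^{-4}\eta),$$

because there are $O(\delta^{-2})$ weak blocks, each of rate at most $\delta^{-2}$. Since $\int\bar W\,d\bar\gamma\le1$,

$$\int\min(W,1)\,d\gamma+1-|\gamma|\le c_0|\bar\gamma|+\int\bar W\,d\bar\gamma+1-|\bar\gamma|+O(\delta)=c_0+G_0+O(\delta).$$

By Lemma 3, the two guarantees differ by $O((1+\kappa)\delta)$. This is at most $\epsilon$ for a suitable constant in the choice of $\delta$.

To play this strategy, type $\theta$ samples $y$ and the maps $X_B$ given $\theta$, block by block. He draws $y'$ with probability $\bar\gamma(y,y')/\bar\mu(y)$, forms $v$ as above, and proceeds as in Lemma 3. Both linear programs have size $(n/\delta)^{\mathrm{poly}(1/\delta)}$, which gives the stated running time. ∎

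## V. Concluding Remarks

Classifiers of a fixed shape are generally not exactly optimal against a strategic attacker [2]. With independent features and additive rewards, however, a bounded disjunction of naive Bayes classifiers loses only a constant factor in false alarms, even against exponentially many types. For binary features, a bounded number of linear statistics determines an approximate equilibrium.

The general constants are large. The constant $C(\epsilon)$ is doubly exponential in $1/\epsilon$, and the exponent in Theorem 2 is far from practical. Proposition 1 and Corollary 1 are the statements with usable constants. We do not know whether $C(\epsilon)$ can be made polynomial, or whether Theorem 2 extends to larger alphabets and to $\kappa$ given as part of the input.

## Appendix

*Proof of Lemma 5.* **Strong blocks.** The weights $a_j$ are equal, so $\mu_B$ and $P_B$ have the same conditional law given the count. Sample from this law by scanning the features.

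Let $\omega_j=q_j/(1-q_j)$, and let $e_i$ be the elementary symmetric polynomials in the odds of the features after $j$. If $i$ ones remain to be placed, feature $j$ is on with probability

$$\frac{\omega_je_{i-1}}{\omega_je_{i-1}+e_i}.$$

By Newton's inequalities, this is nondecreasing in $i$.

Use one uniform variable per feature, shared by all initial counts. Two runs keep the order of their remaining counts and coincide once those counts meet. The resulting map is therefore nondecreasing, and both properties hold exactly. Given the output, $y$ is its count, and the uniform variables are independent on explicit intervals.

**Weak blocks: construction.** Put $\xi=\delta^{12}$ and $h=\sqrt{\xi\,\mathrm{Var}_PS}$. Let $Q$ be either $P_B$ or $\mu_B$, and let $\bar S$ and $\sigma^2$ be the mean and variance of $S$ under $Q$. The two variances agree within a factor $e^\eta$, and $\mathrm{Var}_PS>\delta^6$. Hence

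$$a_j\le2\xi\sigma,\qquad\tfrac12\sqrt\xi\,\sigma\le h\le2\sqrt\xi\,\sigma .$$

Let $Q_t\propto e^{tS}Q$, and let $q_j(t)=Q_t(x_j=1)$. Draw independent times $T_j$ with distribution functions $q_j(\cdot)$. Starting from the zero vector, switch the features on in order of their times. The law of this order is the same for both choices of $Q$, since changing $Q$ shifts all times equally.

Let $Z$ be uniform on $[0,h]$. Define $X_B(y)$ as the first state with $S\ge y+Z$, or as the all-ones vector if there is none. This map is nondecreasing. Each step raises $S$ by at most $\eta$, which gives property 2.

**Weak blocks: distribution.** Let $y$ have the law of $S$ under $Q$. By the Berry–Esseen theorem, its distribution function is within $O(\xi)$ of the Gaussian one. Let $\varphi$ be the standard normal density. The density of $y+Z$ at $s$ is then, uniformly in $s$,

$$\sigma^{-1}\big[\varphi((s-\bar S)/\sigma)+O(\sqrt\xi)\big].\tag{6}$$

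We have $q_j'(t)=a_jq_j(t)(1-q_j(t))$. Decomposing according to the last feature switched on and its time gives

$$\Pr(X_B(y)=x)\ge\sum_{j:\,x_j=1}\Pr\big(S(x)-a_j<y+Z\le S(x)\big)\int Q_t(x)\,a_j(1-q_j(t))\,dt,\tag{7}$$

with equality when $x$ is neither the zero vector nor the all-ones vector.

Define $M$ by $e^{-M^2/2}=\xi^{1/4}$. Suppose that $z=(S(x)-\bar S)/\sigma$ satisfies $|z|\le M$. Restrict the integral to $t=u/\sigma$ with $|u-z|\le M$. On this range $|t|a_j=O(M\xi)$, so $q_j(t)$ and $1-q_j(t)$ are within factors $1+O(M\xi)$ of their values at $0$. The same then holds for $\mathrm{Var}_{Q_t}S$, which is the second derivative of the logarithmic moment generating function. Therefore

$$Q_t(x)=Q(x)\exp\big(uz-u^2/2+O(M^3\xi)\big).$$

By (6), the probability inside the sum in (7) equals $(1+O(\xi^{1/4}))\,a_j\varphi(z)/\sigma$. Since $\varphi(z)e^{uz-u^2/2}=\varphi(u-z)$, we obtain

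$$\frac{\Pr(X_B(y)=x)}{Q(x)}\ge(1-O(\xi^{1/4}))\,Y(x),\qquad Y(x)=\sigma^{-2}\sum_ja_j^2(1-q_j(0))\,x_j .$$

Under $Q$, the variable $Y$ has mean $1$ and variance at most $4\xi^2$. Also $Q(|z|>M)=O(\xi^{1/4})$. The distance between the law of $X_B(y)$ and $Q$ is therefore at most

$$Q(|z|>M)+\mathbb E_Q|Y-1|+O(\xi^{1/4})=O(\delta^3).$$

This is property 1.

**Weak blocks: conditional sampling.** Take $Q=\mu_B$. The two constant vectors have $|z|\ge1/(2\xi)$, so they occur with probability $O(\delta^3)$ and can be treated arbitrarily. For any other output $x$, formula (7) describes the conditional law.

1. Choose $j$ and $T_j=t$ in proportion to their contribution to (7). For each $j$, the density of $t$ is one-dimensional and log-concave.
2. Draw each other time conditioned to fall before $t$ if its feature is on in $x$, and after $t$ otherwise.
3. Draw $(y,Z)$ conditioned on $S(x)-a_j<y+Z\le S(x)$.

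Each step takes polynomial time to error $\delta^3$. ∎
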